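# NEARLY TIGHT BOUNDS ON PARALLEL ROUNDS IN DECOMPOSITION METHODS FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study methods for convex-concave saddle point problems which learn about the function $L$ by fixing one of its two variables. Each call returns the entire function of the other variable. We count rounds of $P$ simultaneous calls, and do not count the work spent on the functions returned. For continuous $L$ on convex bodies of dimension at most $d$, we give a randomized interior point method which reduces the duality gap to $\varepsilon$ times the oscillation of $L$ in $O(\sqrt{d/\log P}\,\log(d/\varepsilon))$ rounds. Here $P$ lies between a fixed power of $d\log(1/\varepsilon)$ and $e^d$. Conversely, for 1-Lipschitz $L$ on Euclidean unit balls, small $\varepsilon$ and $2d\le P\le e^{cd}$, every randomized method needs $\Omega(\min\{\varepsilon^{-2},\sqrt{d/\log P}\})$ rounds. In the common range of $P$, this determines the number of rounds for Lipschitz functions on balls within a factor $O(\log(d/\varepsilon))$. In particular, when $d\ge\varepsilon^{-4}\log P$, the sequential perturbation method with best responses is optimal up to a constant.

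Keywords: Saddle point problems, decomposition, parallel complexity, interior point methods, log-concave functions.
AMS Classification numbers: 90C25, 90C47, 68Q17.

## 1. Introduction

Let $X\subset\mathbf R^n$ and $Y\subset\mathbf R^m$ be convex bodies, i.e. compact convex sets with nonempty interior. Let $L:X\times Y\to\mathbf R$ be continuous, convex in $x$ and concave in $y$. The saddle points of $L$ are the zeros of the duality gap

$$\operatorname{gap}(x,y)=\max_{v\in Y}L(x,v)-\min_{u\in X}L(u,y).\tag{1}$$

A pair with gap at most $\varepsilon$ will be called an $\varepsilon$-solution. We write $\operatorname{osc}L=\max L-\min L$.

The perturbation methods of Kallio and Ruszczyński [**8**] and of Iusem and Kallio [**6**] treat one variable at a time. At an iterate $(x^k,y^k)$ they compute perturbed points such as

$$\xi^k=\operatorname*{argmin}_{u\in X}\{L(u,y^k)+\tfrac1\lambda D(u,x^k)\},\qquad \eta^k=\operatorname*{argmax}_{v\in Y}\{L(x^k,v)-\tfrac1\mu D(v,y^k)\},\tag{2}$$

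where $D$ is a Bregman distance, or is omitted so as to obtain best responses. The next move is determined by $L(\cdot,\eta^k)$ and $L(\xi^k,\cdot)$. Iusem and Kallio prove convergence under weak conditions on $L$, and they suggest massively parallel computing as a use for their approach. We ask how fast any method of this kind can be when many perturbed points are processed at once.

We call the functions $L(x,\cdot)$ and $L(\cdot,y)$ *slices*. In a *call*, a method names a point of $X$ or of $Y$ and receives the whole corresponding slice, exactly. A *round* consists of at most $P$ calls, chosen using the answers of earlier rounds and possibly random numbers. The method knows $X$ and $Y$, and computation with slices already received is free. Equivalently, two players exchange lists of strategies, and each may evaluate $L$ without limit against the strategies announced by the other. An iteration based on (2) takes two rounds with $P=2$.

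Two rounds give the value and a subgradient of the primal function $\max_yL(\cdot,y)$, so that algorithms for convex minimization can be applied. Consider 1-Lipschitz functions on unit balls of $\mathbf R^d$. Subgradient and cutting plane methods need $O(\varepsilon^{-2})$ and $O(d\log(1/\varepsilon))$ rounds [**12**]. The parallel method of Bubeck, Jiang, Lee, Li and Sidford [**3**] needs $d^{1/3}\varepsilon^{-2/3}$ rounds, up to logarithms. These are the best published orders known to us without smoothness. If $L$ has a Lipschitz gradient in one variable, $O(1/\varepsilon)$ partial proximal steps suffice [**2**].

The lower bounds in the following works do not carry over to our model. Those of Nemirovski [**11**] and of [**3**] concern parallel minimization with local oracles, and the latter reaches about $\sqrt d$ rounds. However, one slice solves a minimization problem. Those of Ouyang and Xu [**14**], Zhang, Hong and Zhang [**16**], and Luo, Rodomanov and Stich [**10**] concern gradient steps, partial proximal steps and communication rounds for saddle point problems. They use functions with bilinear coupling, and such a function is determined by a single round of $d+2$ calls.

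We prove both a new upper bound and a lower bound. Let $R(d,P,\varepsilon)$ be the least number of rounds in which a randomized method finds an $\varepsilon$-solution with probability at least $2/3$, for every convex-concave $L$ on two Euclidean unit balls of $\mathbf R^d$ which is 1-Lipschitz in each variable. There are absolute constants $c,C>0$ such that, for $\varepsilon\le c$ and $(d\log(1/\varepsilon))^C\le P\le e^{cd}$,

$$c\min\Big\{\frac1{\varepsilon^2},\sqrt{\frac d{\log P}}\Big\}\le R(d,P,\varepsilon)\le C\min\Big\{\frac1{\varepsilon^2},\sqrt{\frac d{\log P}}\,\log\frac d\varepsilon\Big\}.\tag{3}$$

Thus, up to logarithms, polynomially many processors help precisely when $d<\varepsilon^{-4}$. At high accuracy they reduce the factor $d$ of cutting plane methods to $\sqrt d$.

The new upper bound is proved in Sections 2–4. It holds on all convex bodies and needs no Lipschitz condition. We replace the perturbed point $\eta^k$ by a sample from a density proportional to $e^{tL(x^k,\cdot)}$, and follow a path as $t$ grows. The schedule for $t$, and the log-concavity property behind it, come from simulated annealing [**7**], whose relation to interior point methods is explained in [**1**]. The estimate for sampled constraints is the one used in [**4**], and is related to [**5**]. The additional ingredient is Proposition 2, which turns an improvement against most perturbed points into a decrease of the path following objective.

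The lower bound is proved in Sections 5 and 6. The difficulty is that a slice shows the function at all values of one variable, including the optimal ones. We build $L$ from an ordered chain of convex functions, so that the middle of the chain is absent from the slices requested. The chain encodes a hidden path in a tree, in the spirit of pointer jumping [**13**]. We use the decreasing offsets of [**11**], and a distance function whose role resembles that of the wall function in [**3**].

## 2. The smoothed primal function

In Sections 2–4 we assume that $\operatorname{osc}L\le1$. We use Prékopa's theorem [**15**]: if a nonnegative function is jointly log-concave in two groups of variables, then its integral over one group is log-concave in the other.

Let $\varphi(x)=\max_{y\in Y}L(x,y)$ and $\varphi^*=\min_X\varphi$. For $t>0$ define

$$f(x,t)=\log\Big(\frac1{\operatorname{vol}Y}\int_Ye^{tL(x,y)}dy\Big),\qquad f^*(t)=\min_{x\in X}f(x,t),\qquad \Delta(x,t)=f(x,t)-f^*(t).$$

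The minimizers of $f(\cdot,t)$ form our central path, and $\Delta$ measures proximity to it.

**Proposition 1.** *Let $x\in X$.*

*i) If $t\ge1$, then $\varphi(x)-\varphi^*\le(\Delta(x,t)+1+m\log t)/t$.*

*ii) If $t>0$ and $0<\delta\le\omega\le1/2$, then*

$$\Delta(x,(1+\delta)t)\le(1+\delta/\omega)\Delta(x,t)+\tfrac32m\delta\omega.\tag{4}$$

Proof: Contract $Y$ by the factor $1/t$ towards a maximizer of $L(x,\cdot)$. The resulting set has volume $t^{-m}\operatorname{vol}Y$, and by concavity $L(x,\cdot)\ge\varphi(x)-1/t$ on it. Hence $f(x,t)\ge t\varphi(x)-1-m\log t$. Since $f^*(t)\le t\varphi^*$, item (i) follows.

For (ii), write

$$t^m\int_Ye^{tL(x,y)}dy=\int_{tY}e^{tL(x,z/t)}dz.$$

The exponent on the right is jointly concave on the convex set $\{(z,t):t>0,\ z\in tY\}$. By Prékopa's theorem, $f(x,t)+m\log t$ is concave in $t$.

On the other hand, $f^*$ is convex. Indeed, let $x_i$ minimize $f(\cdot,t_i)$ for $i=1,2$. For $\lambda\in[0,1]$ put $t=(1-\lambda)t_1+\lambda t_2$ and $\bar x=((1-\lambda)t_1x_1+\lambda t_2x_2)/t$. Then

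$$tL(\bar x,y)\le(1-\lambda)t_1L(x_1,y)+\lambda t_2L(x_2,y),$$

and Hölder's inequality gives $f(\bar x,t)\le(1-\lambda)f^*(t_1)+\lambda f^*(t_2)$.

Therefore $\Delta(x,t)+m\log t$ is concave in $t$. Comparing its slopes on $[(1-\omega)t,t]$ and $[t,(1+\delta)t]$, and using $\Delta\ge0$, we get

$$\Delta(x,(1+\delta)t)-\Delta(x,t)+m\log(1+\delta)\le\frac\delta\omega\big[\Delta(x,t)-m\log(1-\omega)\big].$$

Now (4) follows from $-\log(1-\omega)\le\omega+\omega^2$ and $\log(1+\delta)\ge\delta-\delta^2/2$. □

For fixed $x$ and $t$, let $\pi$ be the probability measure on $Y$ with density proportional to $e^{tL(x,\cdot)}$. For $u\in X$ put

$$\psi_u(y)=t\,[L(u,y)-L(x,y)].\tag{5}$$

Then $\mathbf E_\pi e^{\psi_u}=e^{f(u,t)-f(x,t)}$. By convexity of $L(\cdot,y)$, for $\alpha\in[0,1]$,

$$f(x+\alpha(u-x),t)-f(x,t)\le\log\mathbf E_\pi e^{\alpha\psi_u}.\tag{6}$$

A sample from $\pi$ may miss a small set on which $\psi_u$ is very large. The next result shows that a suitable stepsize makes this harmless, even though $\psi_u$ need not be convex or concave.

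**Proposition 2.** *For every $u\in X$ there exists $\alpha\in[0,1/2]$ such that*

$$\mathbf E_\pi e^{\alpha\psi_u}\le2\big(\mathbf E_\pi\min\{1,e^{\psi_u}\}\big)^{1/2}.$$

Proof: For $s\in\mathbf R$ let $H(s)=\mathbf E_\pi\min\{1,e^{\psi_u-s}\}$. This positive function is a constant multiple of

$$\int_Y\exp\big(\min\{tL(x,y),\,tL(u,y)-s\}\big)dy.$$

The exponent is jointly concave in $(y,s)$, so $\log H$ is concave. Moreover, $H(s)$ is nonincreasing and $e^sH(s)$ is nondecreasing. Hence a supporting line of $\log H$ at $0$ has slope $-\lambda$ with $\lambda\in[0,1]$, and

$$\pi(\psi_u\ge s)\le H(s)\le H(0)e^{-\lambda s}\qquad(s\in\mathbf R).$$

If $\lambda=0$, letting $s\to-\infty$ gives $H(0)=1$, and we take $\alpha=0$. Otherwise take $\alpha=\lambda/2$. Then $\pi(e^{\alpha\psi_u}\ge r)\le H(0)/r^2$ for all $r>0$, and

$$\mathbf E_\pi e^{\alpha\psi_u}\le\int_0^\infty\min\{1,H(0)/r^2\}\,dr=2\sqrt{H(0)}.\qquad\square$$

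## 3. An interior point method with sampled perturbations

The method of this section finds the $x$ component of an approximate solution. The $y$ component is found by applying it to $-L$ with the variables exchanged. In iteration $k$, the symbols $\pi$ and $\psi_u$ refer to $(x,t)=(x^k,t_k)$.

**Step 0: Initialization.** Choose parameters $A\ge b\ge5$ with $A\ge\log(n+1)$, and put

$$S=(n+1)\lceil4Ae^b\rceil,\qquad Q=\sqrt{5A(m+20A)},\qquad\delta=\frac b{10Q}.\tag{7}$$

Take $x^0$ in the interior of $X$, $t_0=1$ and $k=0$.

**Step 1: Perturbation.** Request $L(x^k,\cdot)$. Draw independent points $\eta^1,\dots,\eta^S$ from $\pi$.

**Step 2: Direction.** Request $L(\cdot,\eta^1),\dots,L(\cdot,\eta^S)$. Let $(\kappa,\xi)$ be the lexicographically smallest solution of the convex program

$$\min\{\kappa:\ (\kappa,u)\in\mathbf R\times X,\ \ \psi_u(\eta^i)\le\kappa\ \ (1\le i\le S)\}.\tag{8}$$

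**Step 3: Stepsize.** Request $L(\xi,\cdot)$. Let $\alpha_k$ be the smallest minimizer of $\mathbf E_\pi e^{\alpha\psi_\xi}$ over $\alpha\in[0,1/2]$.

**Step 4: Update.** Put $x^{k+1}=x^k+\alpha_k(\xi-x^k)$ and $t_{k+1}=(1+\delta)t_k$, and begin iteration $k+1$ at Step 1.

An iteration takes three rounds of at most $S$ calls. All iterates are interior to $X$, because $\alpha_k\le1/2$. Steps 1–3 bring the iterate closer to the central path, and Step 4 advances along it.

**Theorem 1.** *Assume that $L$ is continuous and convex-concave, with $\operatorname{osc}L\le1$. For every $K\ge1$, with probability at least $1-2Ke^{-A}$,*

$$\varphi(x^K)-\varphi^*\le(7A+m)(1+\delta)^{-K/2}.\tag{9}$$

Proof: We show that the inequality

$$\Delta(x^k,t_k)\le5A+b/4\tag{10}$$

passes from $k$ to $k+1$ with conditional probability at least $1-2e^{-A}$. It holds for $k=0$, since $\Delta(x^0,1)\le1$. The main step is to prove

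$$\Delta(x^{k+1},t_k)\le5A.\tag{11}$$

If $\Delta(x^k,t_k)\le5A$, then (11) follows from (6), because $\alpha=0$ is allowed in Step 3. So assume that $\Delta(x^k,t_k)>5A$.

We first bound $\kappa$. Let $\bar x$ minimize $f(\cdot,t_k)$. Then $\mathbf E_\pi e^{\psi_{\bar x}}\le e^{-5A}$, and so $\pi(\psi_{\bar x}>-b)\le e^{-4A}$. Also $S\le5A(n+1)e^b\le e^{3A}$. Hence, except with probability $e^{-A}$, the pair $(-b,\bar x)$ is feasible in (8), and

$$\kappa\le-b.\tag{12}$$

Next we claim that, except with probability $e^{-A}$,

$$\pi(\psi_\xi>\kappa)\le e^{-b}.\tag{13}$$

Consider the $S$ convex subsets of $\mathbf R\times X$ defined by the constraints of (8), together with the convex set of points lexicographically smaller than $(\kappa,\xi)$. Their intersection is empty. By Helly's theorem, some $n+2$ of them have empty intersection, and the last set must be among these. Thus there is a set $I$ of $n+1$ indices such that $(\kappa,\xi)$ equals the lexicographically smallest solution $(\kappa_I,\xi_I)$ of (8) with only the constraints in $I$.

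For fixed $I$, the pair $(\kappa_I,\xi_I)$ is independent of the other sample points. The probability that it violates (13) and yet satisfies all the other constraints is at most $(1-e^{-b})^{S-n-1}$. With $s=\lceil4Ae^b\rceil$ we have $es\le e^{2A}$ and $e^{-b}(s-1)\ge3A$. So (13) fails with probability at most

$$\binom S{n+1}(1-e^{-b})^{S-n-1}\le\big(es\exp(-e^{-b}(s-1))\big)^{n+1}\le e^{-A},$$

as claimed.

By (12) and (13), $\mathbf E_\pi\min\{1,e^{\psi_\xi}\}\le2e^{-b}$. Proposition 2, (6) and $b\ge5$ then give

$$f(x^{k+1},t_k)-f(x^k,t_k)\le\log(2\sqrt2)-b/2\le-b/4.$$

Together with (10), this proves (11).

Now apply (4) with $\omega=5A/Q$, which satisfies $\delta\le\omega\le1/2$. We have $5A\delta/\omega=b/10$ and $m\delta\omega\le b/10$. Hence $\Delta(x^{k+1},t_{k+1})\le5A+b/4$, which is (10) for $k+1$.

Finally, if (10) holds for $k=K$, then Proposition 1(i) yields

$$\varphi(x^K)-\varphi^*\le\frac{6A+1+m\log t_K}{t_K}\le\frac{7A+m}{\sqrt{t_K}}.\qquad\square$$

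## 4. Particular choices of the parameters

The first choice below keeps the number of calls per round nearly linear in the dimension. The second takes advantage of a larger number of processors.

**Corollary 1.** *Let $d\ge\max\{n,m,2\}$, $0<\varepsilon\le1/4$ and $w=d\log(1/\varepsilon)$. For continuous convex-concave $L$ with $\operatorname{osc}L\le1$, an $\varepsilon$-solution can be found with probability at least $2/3$*

*i) in $O\big(\sqrt{(d+\log w)\log w}\,\log(d/\varepsilon)\big)$ rounds of $O(d\log w)$ calls;*

*ii) in $O\big(\sqrt{d/\log P}\,\log(d/\varepsilon)\big)$ rounds of $P$ calls, if $w^C\le P\le e^d$.*

*Here $C$ and the implied constants are absolute.*

Proof: Run the method for $K=\lceil(4/\delta)\log(2(7A+m)/\varepsilon)\rceil$ iterations. Since $\log(1+\delta)\ge\delta/2$, the right side of (9) is at most $\varepsilon/2$. Then do the same for the other variable. By the minimax theorem, the gap is the sum of the two errors. The probability of failure is at most $4Ke^{-A}$, where $K$ now denotes the larger iteration count.

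For (i), take $b=5$ and $A=a\log w$, with a constant $a\ge5$. Then $S$ and $K$ have the stated orders. Also $K=O(a^2w^2)$ uniformly in $a$, so $4Kw^{-a}\le1/3$ if $a$ is large enough.

For (ii), take $b=A=\frac14\log P$, which is admissible if $C$ is large enough. Then $S\le e^{3A}\le P$. Since $A\le d$, we have $1/\delta=O(\sqrt{d/\log P})$, so $K$ has the stated order. In particular $K=O(w^2)$, and $4KP^{-1/4}\le1/3$ for large $C$. □

These bounds count rounds of calls. The sampling, the program (8) and the integrals in Step 3 are carried out on known slices, and we make no claim about their parallel running time.

## 5. Saddle functions from chains of convex functions

We turn to lower bounds. A *chain* is a list of convex 1-Lipschitz functions on Euclidean $\mathbf R^d$ such that

$$F_0\le F_1\le\dots\le F_T=F_0+1,\qquad T\ge2.$$

We put $F_{-1}=F_{T-1}-1$, and associate with the chain the function

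$$L(x,y)=\sum_{j=0}^{T-1}\big[F_{j+1}(y)-F_{j-1}(y)\big]\big[F_j(x)-F_j(y)\big].\tag{14}$$

This is a nonlinear relative of the classical game in which the player who names the larger number wins.

**Proposition 3.** *The function (14) has the following properties.*

*i) $L(x,y)=-L(y,x)$, and $L$ is convex-concave and 2-Lipschitz in each variable.*

*ii) Let $1\le i<k\le T-1$ and $F_i(y)=F_k(y)$. Then deleting $F_{i+1},\dots,F_{k-1}$ from the chain changes neither $L(\cdot,y)$ nor $L(y,\cdot)$.*

*iii) Let $1\le k\le T-1$ and $\gamma,\gamma'\ge0$. If $F_0(x)\ge-1$, $F_k(x)\ge-\gamma$ and $F_k(y)\le-1+\gamma'$, then $L(x,y)\ge1-2\gamma-2\gamma'$.*

Proof: The weights $c_j=F_{j+1}(y)-F_{j-1}(y)$ are nonnegative and sum to $2$. So $L(\cdot,y)$ is convex and 2-Lipschitz. Let $D_j=F_j(x)-F_j(y)$. Since $D_T=D_0$ and $D_{-1}=D_{T-1}$,

$$L(x,y)+L(y,x)=-\sum_{j=0}^{T-1}D_j(D_{j+1}-D_{j-1})=D_0D_{-1}-D_{T-1}D_T=0.$$

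This proves (i).

In (ii), the values $F_i(y),\dots,F_k(y)$ coincide. The deleted functions therefore have weight zero, and the weights of the others are unchanged. This proves the assertion for $L(\cdot,y)$, and (i) gives it for $L(y,\cdot)$.

For (iii), write $\beta_j=F_j(y)$. By telescoping,

$$\sum_jc_j\beta_j=\beta_T\beta_{T-1}-\beta_0\beta_{-1}=\beta_0+\beta_{T-1},\qquad W:=\sum_{j\ge k}c_j=\beta_T+\beta_{T-1}-\beta_k-\beta_{k-1}.$$

We have $F_j(x)\ge-1$ for $j<k$ and $F_j(x)\ge-\gamma$ for $j\ge k$. Hence $\sum_jc_jF_j(x)\ge-2+W-2\gamma$, and

$$L(x,y)\ge-1-\beta_k-\beta_{k-1}-2\gamma\ge1-2\gamma'-2\gamma.\qquad\square$$

## 6. A lower bound for parallel methods

**Theorem 2.** *Let $N,P,d$ be positive integers with*

$$d\ge10^6N^2\log(2Pd).\tag{15}$$

*Consider randomized methods which use at most $N-1$ rounds of $P$ calls.*

*i) Let $X=Y$ be the Euclidean unit ball of $\mathbf R^d$. For each such method there is a convex-concave $L$, 1-Lipschitz in each variable, on which the output has gap at least $1/(20\sqrt N)$ with probability at least $9/10$.*

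*ii) There is a convex body $X=Y\subset\mathbf R^d$ such that, for each such method, there is a continuous convex-concave $L$ with $\operatorname{osc}L\le1$ on which the output has gap at least $1/8$ with probability at least $9/10$.*

We begin with the functions from which the chains will be formed. Put

$$s=500Pd^2,\qquad M=s^2,\qquad\theta=\sqrt{12\log M/d},\qquad\rho=10\sqrt N,$$

and let $B$ be the ball of radius $\rho$ about the origin. Since $\log M\le18\log(2Pd)$, condition (15) gives

$$\theta N\le0.015,\qquad N/d\le10^{-6}.\tag{16}$$

Take the rooted tree of depth $N$ in which every inner node has $M$ children. We write $|v|$ for the depth of a node, and $v\succeq w$ when $v$ equals $w$ or descends from it. Attach a unit vector $a_v\in\mathbf R^d$ to each node other than the root. Let $p_v$ be the sum of the vectors on the path from the root to $v$. Let $\mathcal P_v$ consist of $p_v$ and the $|v|$ sums obtained by omitting one term. Define

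$$\chi(g)=\max_v\max_{p\in\mathcal P_v}\{\langle g,p\rangle-\theta|v|\},\qquad U(x)=\max_{\|g\|\le1}\{\langle g,x\rangle-\chi(g)\}.\tag{17}$$

The function $U$ is convex and 1-Lipschitz. By the minimax theorem,

$$U(x)=\min_\mu\Big\{\Big\|x-\sum\mu_{v,p}\,p\Big\|+\theta\sum\mu_{v,p}|v|\Big\},\tag{18}$$

where $\mu$ ranges over probability vectors on the pairs $(v,p)$ with $p\in\mathcal P_v$. Thus $U\ge0$, and $U\le\theta|v|$ on $\mathcal P_v$. By Carathéodory's theorem in $\mathbf R^{d+1}$, some minimizer in (18) is supported on at most $d+2$ pairs. For each node $v$ other than the root, put

$$G_v(x)=U(x-a_v)-1-4\theta|v|.\tag{19}$$

Then $G_v$ is convex and 1-Lipschitz, and $G_v\le U$.

Say that a node $h$ is *exposed at* $y$ if $G_v(y)>G_h(y)$ for some $v\succeq h$. For an inner node $w$, let $\epsilon_w$ be the maximum, over $y\in B$, of the fraction of children of $w$ which are exposed at $y$. We need $\epsilon_w$ to be small. The maximum over $y$ is essential, because a method may know all the vectors $a_v$.

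We choose these vectors independently and uniformly on the unit sphere. Two standard estimates will be used (see e.g. [**9**]). First, a 1-Lipschitz function on the sphere exceeds its median by more than $r$ with probability at most $e^{-dr^2/4}$, and the same bound holds below the median. For $r=k\theta$ this bound is $M^{-3k^2}$. Second, $\mathbf Ee^{\lambda\langle g,a_v\rangle}\le e^{\lambda^2/(2d)}$ for $\|g\|\le1$. Consequently, if $q$ is a sum of at most $k$ of our vectors, belonging to distinct nodes and independent of $g$, then

$$\Pr(\langle g,q\rangle>k\theta)\le e^{-dk\theta^2/2}=M^{-6k}.\tag{20}$$

**Proposition 4.** *For every inner node $w$, $\mathbf E\,\epsilon_w\le(2d+3)/s$.*

Proof: We cannot apply concentration directly to $U(y-a_v)$, since $U$ depends on $a_v$. We therefore remove some subtrees. For a set $J$ of children of $w$, define $\chi_J$ and $U_J$ by (17), omitting all nodes in the subtrees rooted in $J$. Formula (18) holds for $U_J$ with the same nodes omitted. We have $U_J\ge U$, and $U_J$ depends only on the vectors outside these subtrees.

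Fix $J$ with $|J|=s$ and $y\in B$, and condition on the outside vectors. Let $\bar u$ be a median of $a\mapsto U_J(y-a)$ on the sphere. Call $h\in J$ *regular for* $(J,y)$ if the following hold:

R1. $U_J(y-a_h)\ge\bar u-\theta$.

R2. $U_J(y-a_v)\le\bar u+k\theta$ whenever $v\succeq h$ and $k=|v|-|h|\ge1$.

R3. $U_{J\setminus\{h\}}(y-a_h)=U_J(y-a_h)$.

Under the conditioning, these properties depend only on the vectors in the subtree of $h$. So they are independent for different $h\in J$. R1 fails with probability at most $M^{-3}$, and R2 with probability at most $\sum_{k\ge1}M^{k-3k^2}\le2M^{-2}$.

For R3, let $g_0$ and $g$ be the maximizers of least norm in the definitions of $U_J(y)$ and $U_J(y-a_h)$. Adding their optimality inequalities gives $\langle g,a_h\rangle\le\langle g_0,a_h\rangle$. Since $g_0$ is independent of $a_h$, (20) shows that $\langle g,a_h\rangle\le\theta$, except with probability $M^{-6}$.

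Let $v\succeq h$ and $k=|v|-|h|$. Every $p\in\mathcal P_v$ has the form $p'+\iota a_h+q$. Here $p'\in\mathcal P_w$ and $\iota\in\{0,1\}$, and $q$ is the sum of the $k$ vectors below $h$ on the path to $v$, with at most one omitted. For $k=0$ we have $q=0$. For $k\ge1$ there are at most $(k+1)M^k$ such sums, all independent of $g$. By (20), they all satisfy $\langle g,q\rangle\le k\theta$, except with total probability $\sum_{k\ge1}(k+1)M^{-5k}\le3M^{-5}$. Outside these exceptional events,

$$\langle g,p\rangle-\theta|v|\le\langle g,p'\rangle-\theta|w|\le\chi_J(g).$$

So $\chi_{J\setminus\{h\}}(g)=\chi_J(g)$, which implies R3. Altogether, $h$ is irregular with probability at most $3M^{-2}$.

Let $\mathcal N$ be a $\theta$-net of $B$ with at most $(1+2\rho/\theta)^d\le M^d$ points. For each $y\in\mathcal N$, the probability that $J$ has at least $d+1$ irregular members is at most $(3sM^{-2})^{d+1}\le M^{-d-1}$. Let $Z_J$ be the maximum, over $y\in\mathcal N$, of the fraction of irregular members of $J$. We conclude that

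$$\mathbf E\,Z_J\le d/s+1/M.\tag{21}$$

Now fix all the vectors. Take $y'\in B$, and $y\in\mathcal N$ with $\|y-y'\|\le\theta$. For each child $h$, fix a minimizer in (18) at $y-a_h$ supported on at most $d+2$ pairs. Choose $J$ uniformly among the sets of $s$ children, and $h$ uniformly in $J$. Then $h$ is a uniform child of $w$. Given $h$, the probability that its minimizer uses a subtree rooted in $J\setminus\{h\}$ is at most $(d+2)s/M$. If it uses none, then

$$U(y-a_h)=U_{J\setminus\{h\}}(y-a_h).\tag{22}$$

Suppose that (22) holds and that $h$ is regular for $(J,y)$. For $v\succeq h$ with $k=|v|-|h|\ge1$, R1–R3 give

$$U(y-a_v)\le U_J(y-a_v)\le\bar u+k\theta\le U(y-a_h)+(k+1)\theta.$$

Hence $U(y'-a_v)-U(y'-a_h)\le(k+3)\theta\le4k\theta$, and $h$ is not exposed at $y'$.

The fraction of children exposed at $y'$ is therefore at most $(d+2)s/M$ plus the average of $Z_J$ over $J$. This bound does not depend on $y'$. Taking expectations and using (21) and $M=s^2$ completes the proof. □

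Proof of Theorem 2: We first fix the vectors. Let $h_0,h_1,\dots,h_N$ be a uniformly random path from the root to a leaf, independent of the vectors. For an inner node $w$, let $\Lambda_w$ be the largest eigenvalue of $M^{-1}\sum a_va_v^t$, where the sum is over the children of $w$. This matrix has mean $I/d$, and its expected squared Frobenius distance from the mean is at most $1/M$. Hence $\mathbf E\Lambda_w\le1/d+1/s\le2/d$. Put

$$\mathcal E=P\sum_{i=0}^{N-2}\epsilon_{h_i}+200\rho^2\Lambda_{h_{N-1}}+\mathbf 1\{\|p_{h_N}\|>\rho\}+\mathbf 1\{\chi(-a_{h_N})>0\}.\tag{23}$$

By Proposition 4 and (16), the first two terms have expectations at most $0.01$ and $0.04$. The third has expectation at most $0.01$, because $\mathbf E\|p_{h_N}\|^2=N$. For the fourth, note that removing the term $a_{h_N}$ from a sum $p\in\mathcal P_v$ only increases $\langle-a_{h_N},p\rangle$. So (20) bounds its expectation by $\sum_{k\ge1}(k+1)M^{-5k}\le0.01$. We may thus fix the vectors, independently of any method, so that the average of $\mathcal E$ over the path is at most $1/10$.

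For a given path, define

$$l_i=\max\{U-1,G_{h_1},\dots,G_{h_i}\}\qquad(0\le i\le N),$$

$$u_0=U,\qquad u_i=\max\Big\{l_i,\ \max_{v\succeq h_i}G_v\Big\}\qquad(1\le i\le N-1).$$

Then

$$l_0\le l_1\le\dots\le l_N\le u_{N-1}\le\dots\le u_1\le u_0=l_0+1\tag{24}$$

is a chain. Let $L$ be its function (14). For $1\le i\le N-1$, let $L^i$ be the function of the shorter chain $l_0,\dots,l_i,u_i,\dots,u_0$. It depends on the path only through $h_i$. If $h_i$ is not exposed at $y$, then $l_i(y)=u_i(y)$. In that case, by Proposition 3(ii), $L$ and $L^i$ have the same slices at $y$.

Let $X=Y$ be either $B$ or $B\cap\{U\le1\}$. Fix a method on this domain, and fix its random numbers. Consider an auxiliary run in which the calls of round $i$ are answered with slices of $L^i$. Should the method be undefined on the answers received, let it name and output the origin from then on.

In the auxiliary run, the points named in round $i$ are determined by $h_{i-1}$. Given $h_{i-1}$, the probability that $h_i$ is exposed at one of them is at most $P\epsilon_{h_{i-1}}$. The output $(\hat x,\hat y)$ is determined by $h_{N-1}$. Given that node, Markov's inequality shows that each of $\langle a_{h_N},\hat x\rangle$ and $\langle a_{h_N},\hat y\rangle$ exceeds $1/10$ with probability at most $100\rho^2\Lambda_{h_{N-1}}$. By (23), the following hold together with probability at least $9/10$ over the path:

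a) no $h_i$ is exposed at a point named in round $i$;

b) $\langle a_{h_N},z\rangle\le1/10$ for $z\in\{\hat x,\hat y\}$;

c) $\|p_{h_N}\|\le\rho$ and $\chi(-a_{h_N})\le0$.

Assume (a)–(c). By (a) and induction on the rounds, the auxiliary run is the true run of the method on $L$.

Let $x^*=p_{h_N}$. The points $x^*$ and $x^*-a_{h_i}$, $1\le i\le N$, belong to $\mathcal P_{h_N}$, so $U\le\theta N$ at each of them. Hence $x^*\in X$ and

$$l_N(x^*)\le-1+\theta N.$$

For $z\in\{\hat x,\hat y\}$, the choice $g=-a_{h_N}$ in (17), with (b) and (c), gives $U(z-a_{h_N})\ge9/10$. Hence

$$l_N(z)\ge G_{h_N}(z)\ge-1/10-4\theta N.$$

Since $l_0\ge-1$, Proposition 3(iii) and (16) yield $L(z,x^*)\ge0.8-10\theta N\ge1/2$. Therefore

$$\operatorname{gap}(\hat x,\hat y)\ge L(\hat x,x^*)-L(x^*,\hat y)=L(\hat x,x^*)+L(\hat y,x^*)\ge1.$$

Averaging over the random numbers of the method, we find a path for which the gap is at least $1$ with probability at least $9/10$.

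For (i), use $X=B$ and pass to the function $L(\rho x,\rho y)/(2\rho)$ on the unit balls. It is 1-Lipschitz in each variable, and the gap becomes at least $1/(2\rho)=1/(20\sqrt N)$.

For (ii), use $X=B\cap\{U\le1\}$. This set does not depend on the path, and it contains the unit ball because $U(0)=0$. On it, the functions in (24) take values in $[-1,1]$. So $|L|\le4$, and $L/8$ has the required properties. □

We can now prove the estimate announced in the introduction.

**Theorem 3.** *There are absolute constants $c,C>0$ such that (3) holds whenever $0<\varepsilon\le c$ and $(d\log(1/\varepsilon))^C\le P\le e^{cd}$.*

Proof: Let

$$N=\Big\lfloor\min\Big\{\frac1{800\varepsilon^2},\ 10^{-3}\sqrt{\frac d{\log(2Pd)}}\Big\}\Big\rfloor.$$

For suitable $c$ and $C$, the hypotheses give $\log(2Pd)\le2\log P$ and $N\ge1$. Since $1/(20\sqrt N)>\varepsilon$, Theorem 2(i) gives $R(d,P,\varepsilon)\ge N$. This proves the lower bound.

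The functions in question have oscillation at most $4$. So Corollary 1(ii), applied to $L/4$, gives the second upper bound.

The first upper bound is attained by a best response iteration of the type studied in [**8**] and [**6**], and we recall the standard argument. At $z^k=(x^k,y^k)$, let $\xi^k,\eta^k$ be best responses and let $\sigma_k=\operatorname{gap}(z^k)$. Take a subgradient $g_x$ of $L(\cdot,\eta^k)$ at $x^k$ and a supergradient $g_y$ of $L(\xi^k,\cdot)$ at $y^k$, both of norm at most $1$. With $g=(g_x,-g_y)$, every saddle point $z^*=(x^*,y^*)$ satisfies

$$\langle g,z^k-z^*\rangle\ge\sigma_k+L(\xi^k,y^*)-L(x^*,\eta^k)\ge\sigma_k.$$

Let $z^{k+1}$ be the projection of $z^k-\sigma_kg/2$ onto $X\times Y$. Then $\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\sigma_k^2/2$. Starting from $z^0=0$, we reach $\sigma_k\le\varepsilon$ for some $k\le4/\varepsilon^2$, and each iteration takes two rounds of two calls. □

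The two sides of (3) have the same order when $d\ge\varepsilon^{-4}\log P$. For smaller $d$ they differ by at most a factor $O(\log(d/\varepsilon))$, and we have not determined whether this factor is necessary.
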